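# Thresholds for Conditional Independence Implication and Their Dependence on the Domain Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference algorithms for conditional independence (CI) are commonly evaluated on instances with $\ell$ random elementary antecedents over $n$ variables and one random consequence. We prove that the answer to a typical instance depends on the size of the domains. If $\ell=2^{\alpha n}$ with $0.92\le\alpha<1$, then almost every instance is valid for binary variables and invalid for variables with $q$ values, where $q$ depends only on $\alpha$. For arbitrary finite domains, where the problem is undecidable, we show that the transition from invalid to valid occurs at $\ell=2^{n-O(\sqrt n)}$. We give a polynomial-time algorithm that never errs and decides almost every instance on both sides of this transition. In contrast, the known combination of semi-lattice falsification and linear programming decides almost no instance when $1/2<\alpha<1$.

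## 1 Introduction

To check independence information for consistency, or to save independence tests in structure learning, one has to know which CI statements follow from a given set. This implication problem is intractable in the worst case. For arbitrary finite domains it is undecidable (Li [2], Kühne and Yashfe [3]). For fixed domains it is decidable (Niepert [1]), but it is co-NEXPTIME-hard even for binary variables (Makowski [4]).

Practical algorithms therefore pair a falsification procedure with a validation procedure and leave some instances undecided (Bouckaert and Studený [5], Niepert [1], Niepert et al. [6]; see also Bouckaert et al. [7]). They are judged on randomly generated instances. Niepert [1] combined a semi-lattice test with a linear program, found that few random instances remained undecided for up to 15 variables, and proposed the method for fixed domains as well.

This raises two questions. Can almost all instances be decided efficiently as the number of variables grows? And does the domain size matter for more than a few exceptional instances? Binary variables are known to obey special rules: on four variables, they realize 275 of the 1098 types of discrete CI structures (Šimeček [8]). Such examples do not show whether the special rules affect a typical instance. We know of no published asymptotic answer to either question.

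In this paper, we will establish the following picture. Each entry holds with probability tending to one.

| Number $\ell$ of antecedents | Binary domains | Arbitrary finite domains | Algorithm of [1] |
|---|---|---|---|
| $\ell\le 2^{(1/2-\varepsilon)n}$ | invalid | invalid | falsifies |
| $2^{(1/2+\varepsilon)n}\le\ell<2^{0.92n}$ | (open) | invalid | undecided |
| $2^{0.92n}\le\ell\le 2^{n-3\sqrt n}$ | **valid** | **invalid** | undecided |
| $\ell\ge 1000\cdot 2^n$ | valid | valid | validates |

The entries for arbitrary finite domains are certified by a polynomial-time algorithm. The third row shows that no method that is sound for all finite domains can be effective for binary ones. This includes methods based on non-Shannon information inequalities.

Several ingredients have predecessors. We use the Möbius parameters of binary models (Drton and Richardson [9]), and we count models by zero patterns of polynomials, as Nelson [10] did for matroids. The new step is that a sparse random set of antecedents reduces the number of parameters from $2^n-1$ to far below $2^{n/2}$. Our falsification algorithm draws on acyclicity conditions for the chase (Fagin et al. [11]) and on the merging of subcubes in bootstrap percolation (Balogh and Bollobás [12]). The validation test is essentially the path criterion of Sagiv and Walecka [13], which also underlies the cyclic rules of Studený [14]. Our contribution there is its analysis on random instances.

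## 2 Preliminaries

Let $S=\{1,\dots,n\}$ index random variables with finite domains. Juxtaposition denotes union, $[L,U]=\{X\mid L\subseteq X\subseteq U\}$, and $P^A$ is the marginal of $P$ on $A$.

**Definition 2.1.** An *elementary CI statement* $I(a,b|K)$ consists of an unordered pair of distinct variables $a,b$ and a set $K\subseteq S\setminus ab$. A measure $P$ *satisfies* it if $P^{K}P^{Kab}=P^{Ka}P^{Kb}$ for all values, and *violates* it otherwise. We write $\mathcal B(S)$ for the set of all $\binom n2 2^{n-2}$ elementary statements. The *dependence set* $\mathcal D(P)$ consists of those that $P$ violates.

**Definition 2.2.** A *counter-model* for an instance $(\mathcal C,c)$ is a probability measure that satisfies all of $\mathcal C$ and violates $c$. We write $\mathcal C\models c$ if there is no counter-model with finite domains. We write $\mathcal C\models_q c$ if there is none in which all domains have size $q$. Zero probabilities are allowed.

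Following [1], the semi-lattice of $s=I(a,b|K)$ is $\mathcal L(s)=[K,S\setminus ab]$, and $\mathbf v_s$ is its indicator vector. Let $\mathcal L(\mathcal C)=\bigcup_{s\in\mathcal C}\mathcal L(s)$ and $\mathbf v_{\mathcal C}=\sum_{s\in\mathcal C}\mathbf v_s$. The *semi-lattice test* falsifies an instance if $\mathcal L(c)\not\subseteq\mathcal L(\mathcal C)$. The *linear program* validates it if $\mathbf v_{\mathcal C}-\mathbf v_c$ is a non-negative combination of vectors $\mathbf v_s$ with $\mathcal L(s)\subseteq\mathcal L(\mathcal C)$. Both are sound for $\models$ [1, Propositions 4.2 and 4.9].

**Definition 2.3.** In a *random instance*, $\mathcal C$ is a uniformly random subset of $\mathcal B(S)$ of size $\ell=\ell(n)$, and $c=I(a,b|C)$ is an independent uniformly random element of $\mathcal B(S)$. We put $p=\ell/|\mathcal B(S)|$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$.

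This is the model of the experiments in [1, 5]. We can now state the main result.

**Theorem 2.4.** *Random instances have the following properties.*

1. *If $\ell\ge 2^{0.92n}$, then whp $\mathcal C\models_2 c$.*
2. *For every $\alpha<1$ there is a constant $q$ such that whp $\mathcal C\not\models_q c$ if $\ell\le2^{\alpha n}$.*
3. *There is an algorithm, sound for $\models$ and polynomial in $n$ and $\ell$, that whp falsifies the instance if $\ell\le 2^{n-3\sqrt n}$ and whp validates it if $\ell\ge1000\cdot2^n$.*
4. *Fix $\varepsilon>0$. The semi-lattice test whp falsifies the instance if $\ell\le2^{(1/2-\varepsilon)n}$, and whp does not if $\ell\ge2^{(1/2+\varepsilon)n}$. If $\ell\ge1000\cdot 2^n$, the linear program whp has an integer solution.*

We will use two standard facts about $\mathcal C$. First, any $t$ distinct statements all belong to $\mathcal C$ with probability at most $p^t$. Second, call a random subset of $\mathcal B(S)$ *binomial of density $\pi$* if it includes each statement independently with probability $\pi$. If $\ell\to\infty$ and $\pi\le p/2$, such a set whp has at most $\ell$ elements, so it can be coupled with $\mathcal C$ to be whp contained in it.

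Logarithms are binary, and $\eta$ is the binary entropy function. We write $\binom n{\le k}=\sum_{i\le k}\binom ni$. This sum is at most $(en/k)^k$ for $1\le k\le n$, and at most $2^{\eta(k/n)n}$ for $k\le n/2$.

## 3 On the Implication Problem for Binary Variables

In this section we will prove part 1 of Theorem 2.4. We split the antecedents into two batches. The first batch leaves few possible dependence sets, and the second eliminates all the large ones.

The *zero pattern* of a list of polynomials at a point records which of them vanish there. A list of $s$ real polynomials of degree at most $\Delta$ in $d$ variables has at most $(1+s\Delta)^d$ zero patterns (Heintz [15]; see also Rónyai et al. [16]). With the $2^n$ probabilities as variables, this bound is too weak for us. We therefore eliminate most of the variables first.

**Definition 3.1.** A set $\mathcal C$ is *$h$-dense* if, for all distinct $i,j$ and all $L\subseteq U\subseteq S\setminus ij$ with $|U\setminus L|\ge h$, it contains some $I(i,j|K)$ with $K\in[L,U]$.

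**Lemma 3.2.** *Fix $q$. Let the domain sizes satisfy $2\le q_v\le q$, let $\kappa=\prod_v(q_v-1)$, and let $\mathcal C$ be $h$-dense. The measures with these domains that satisfy $\mathcal C$ have at most*
$$2^{O\left(n^5\kappa\binom n{\le h}\right)}$$
*different dependence sets.*

*Proof.* Let variable $v$ have domain $\{0,\dots,q_v-1\}$. A *moment* of a non-empty set $A$ is a probability $P^A(\mathbf x)$ where $\mathbf x$ has no zero entry. The indicator of the value 0 is one minus the indicators of the other values. Hence every $P^Y(\mathbf y)$ is a fixed affine combination of moments of subsets of $Y$.

Define the *rank* of a set as its second smallest element, and as $n+1$ if the set has fewer than two elements. Passing to a subset never lowers the rank. Call a non-empty set $A$ *free* if it is a singleton, or if it has rank $j\le n$ and misses fewer than $h$ elements of $\{j+1,\dots,n\}$. A free set of the second kind is determined by its two smallest elements and these missing elements. So the number $d$ of moments of free sets satisfies
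$$d\le n^2\kappa\tbinom n{\le h}.$$
Let $\mathbf z(P)\in\mathbb R^d$ list these moments.

Suppose that $A$ is not free, and let $i<j$ be its two smallest elements. By density, we can fix a statement $I(i,j|K)\in\mathcal C$ with $A\setminus ij\subseteq K\subseteq\{j+1,\dots,n\}$. Every $P$ that satisfies $\mathcal C$ then obeys
$$P^A(\mathbf x)=\sum_{\mathbf k}\frac{P^{Ki}(\mathbf k,x_i)\,P^{Kj}(\mathbf k,x_j)}{P^K(\mathbf k)},\tag{1}$$
where $\mathbf k$ ranges over the values of $K$ that agree with $\mathbf x$ on $A\setminus ij$ and have $P^K(\mathbf k)\neq0$. The sets $K$, $Ki$ and $Kj$ all have rank greater than $j$.

Let $M=(q+1)^n$, which bounds the number of pairs $(Y,\mathbf y)$. For $j=n+1,n,\dots,2$ we partition the measures satisfying $\mathcal C$ into classes with the following property. Each class has polynomials $G$ and $F_{Y,\mathbf y}$ of degree at most $\Delta_j=(M+2)^{n+1-j}$ such that, for all $P$ in the class and all $Y$ of rank at least $j$,
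$$G(\mathbf z(P))\ne0\qquad\text{and}\qquad P^Y(\mathbf y)=F_{Y,\mathbf y}(\mathbf z(P))\,/\,G(\mathbf z(P)).$$
For $j=n+1$, a single class with $G=1$ suffices.

To pass from $j+1$ to $j$, split each class by the zero pattern of its polynomials $F_{Y,\mathbf y}$. In a resulting class, let $E$ be the product of the $F_{Y,\mathbf y}$ that do not vanish, and take $GE$ as the new denominator. For a non-free set of rank $j$, the range of the sum (1) is constant on the class. Each of its terms has the form
$$\frac{FF'}{GF''}=\frac{FF'\,(E/F'')}{GE},$$
where $F''$ is a factor of $E$. The moments of free sets are coordinates of $\mathbf z$, and the old numerators are multiplied by $E$. Taking affine combinations gives all marginals of rank at least $j$. All degrees are at most $(M+1)\Delta_{j+1}+1\le\Delta_j$, as required.

Every set has rank at least 2. Within a final class, $\mathcal D(P)$ is therefore determined by the zero pattern of the numerators of $P^KP^{Kab}-P^{Ka}P^{Kb}$. These are at most $n^2M$ polynomials of degree at most $2\Delta_2$. Including this last step, we have split $n$ times. Each split multiplies the number of classes by at most $(1+2n^2M\Delta_2)^d=2^{O(n^2d)}$. The total is $2^{O(n^3d)}$. □

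Binary variables are special because they contribute nothing to $\kappa$. The next lemma holds for all finite domains.

**Lemma 3.3.** *If $P$ violates $I(a,b|C)$, then $|\mathcal D(P)|\ge2^{\min(|C|,\,n-2-|C|)}$.*

*Proof.* For $X\subseteq S\setminus a$, let $f(X)$ be the conditional entropy of $a$ given $X$. The function $f$ is non-increasing, and $f(X)=f(Xj)$ holds exactly when $P$ satisfies $I(a,j|X)$. The family $\{X\mid f(X)\ge f(C)\}$ thus contains $[\emptyset,C]$, and its complement contains $[Cb,S\setminus a]$. Every bipartition of a hypercube is crossed by at least as many edges as the smaller part has vertices (Harper [17]). Each crossing edge $\{X,Xj\}$ gives a different violated statement $I(a,j|X)$. □

We can now prove a stronger form of part 1, in which any fixed fraction of binary variables is enough.

**Theorem 3.4.** *Fix $q\ge2$ and $0<\gamma\le1$. For each $n$, fix domain sizes between $2$ and $q$, at least $\gamma n$ of which equal $2$. If $\ell\ge2^{(1-0.08\gamma)n}$, then whp the random instance has no counter-model with these domains.*

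*Proof.* Let $V$ consist of $a$, $b$ and the binary variables, and let $m=|V|\ge\gamma n$. Whp $|C\cap V|$ is within $m^{2/3}$ of $m/2$. Fix such a consequence $c$.

Put $\pi=2^{-0.08m}/n^2$. Since $\pi\le p/4$, we may assume that $\mathcal C$ contains two independent binomial sets $\mathcal C_1,\mathcal C_2$ of density $\pi$. For $t=1,2$, let
$$\mathcal C_t'=\{I(i,j|K)\in\mathcal B(V)\mid I(i,j|K\cup(C\setminus V))\in\mathcal C_t\}.$$
These are independent binomial subsets of $\mathcal B(V)$ of density $\pi$.

Suppose that a counter-model exists. Conditioning it on a suitable value of $C\setminus V$ and marginalizing to $V$ gives a measure $Q$ that satisfies $\mathcal C_1'\cup\mathcal C_2'$ and violates $I(a,b|C\cap V)$. By Lemma 3.3,
$$|\mathcal D(Q)|\ge 2^{m/2-m^{2/3}-2}.\tag{2}$$

Let $h=\lceil\log(m^2/\pi)\rceil=0.08m+O(\log m)$. The probability that $\mathcal C'_1$ is not $h$-dense is at most
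$$m^23^m(1-\pi)^{2^h}\le m^23^me^{-m^2}=o(1).$$
Fix an $h$-dense outcome of $\mathcal C_1'$. On $V$ we have $\kappa\le q^2$, and $\eta(0.08)<0.403$. For large $m$, Lemma 3.2 therefore leaves at most $\exp(2^{0.403m})$ candidates for $\mathcal D(Q)$.

The list of candidates does not depend on $\mathcal C'_2$. A candidate that obeys (2) is disjoint from $\mathcal C'_2$ with probability at most $\exp(-2^{(0.42-o(1))m})$. By the union bound, whp $\mathcal C_2'$ meets every such candidate, and then $Q$ cannot exist. □

The case $q=2$, $\gamma=1$ is part 1 of Theorem 2.4.

## 4 Approximate Logical Inference

We now turn to larger domains. The results of this section hold for every instance with elementary statements. Random instances will be treated in Section 5.

### 4.1 Falsification Algorithm

We will build a counter-model by starting with two points that violate $c$ and adding points to repair the antecedents. One repair can spoil another, so the repairs need a suitable order. Antecedents that cannot be ordered are repaired together.

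**Definition 4.1.** A *block* is a non-empty set $\beta\subseteq\mathcal B(S)$. We put
$$L_\beta=\bigcap_{I(i,j|K)\in\beta}K,\qquad U_\beta=\bigcup_{I(i,j|K)\in\beta}Kij,$$
and call $|U_\beta\setminus L_\beta|$ the *width* of $\beta$. Given an integer $\sigma\ge1$, we draw an *arc* $\beta\to\beta'$ between two blocks if $|L_{\beta'}\setminus U_\beta|<\sigma$. There are no loops.

The falsification algorithm with parameter $\sigma$ has three steps.

1. Partition $\mathcal C$ into singleton blocks.
2. While the blocks contain a simple directed cycle, replace the blocks on it by their union and recompute the arcs.
3. Add $\{c\}$ as a new vertex, with arcs given by the same rule. Falsify the instance if this vertex lies on no directed cycle.

There are at most $\ell$ merges, so the running time is polynomial.

**Example 4.2.** Let $\mathcal C=\{I(a,b|\emptyset)\}$, $c=I(a,b|d)$ and $\sigma=1$. The semi-lattice test does not falsify this instance. Our algorithm does, since $d\notin\{a,b\}$ and so no arc enters $\{c\}$.

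**Proposition 4.3.** *Suppose that the algorithm falsifies $(\mathcal C,c)$, that every final block has at most $T$ statements, and that every directed path from $\{c\}$ has at most $r$ arcs. Let $N=(\ell+2)^{(4^T+1)^r}$. If $q^\sigma\ge N^3$, then $\mathcal C\not\models_q c$. In particular, the algorithm is sound for $\models$.*

*Proof.* The final graph is acyclic. The *layer* of a block reachable from $\{c\}$ is the length of a longest path from $\{c\}$ to it. Layer by layer, we build a list of points of $\{1,\dots,q\}^S$ with positive weights. Normalizing the weights will give the counter-model.

Each point is created by a reachable block $\beta$. We first specify its coordinates in $U_\beta$. The block $\{c\}$ creates two points of weight 1 that agree on $C$ and differ at both $a$ and $b$. These two points violate $c$.

Let $\beta$ have layer $k\ge1$, and let $\mu$ be the weighted list of all points from layers below $k$. In a statement, a variable has one of four roles: first variable, second variable, conditioning variable, or absent. Partition $U_\beta$ into at most $4^T$ *atoms* according to the roles in all statements of $\beta$. For each atom, take the set of projections of the points of $\mu$ onto it, and let $\Pi_\beta$ be the product of these sets.

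Choose $W$ larger than the total weight of $\mu$. For each $\mathbf u\in\Pi_\beta$, the block $\beta$ creates one point that equals $\mathbf u$ on $U_\beta$ and has weight $W-\mu^{U_\beta}(\mathbf u)$. Call this list $\nu_\beta$. The marginal of $\mu+\nu_\beta$ on $U_\beta$ is uniform on $\Pi_\beta$, so the atoms are mutually independent. Hence $\mu+\nu_\beta$ satisfies all statements of $\beta$.

If $N_k$ is the number of points up to layer $k$, then $N_0=2$ and $N_k\le(\ell+1)N_{k-1}^{4^T}$. So there are at most $N$ points in total.

Before starting the next layer, we choose the remaining coordinates of the current points so that the following holds.

> $(*)$ Let $\beta$ create the point $\mathbf y$, and let $K$ be the conditioning set of a statement in $\mathcal C\cup\{c\}$ with $|K\setminus U_\beta|\ge\sigma$. Then $\mathbf y$ differs on $K$ from every other point of the same or an earlier layer.

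Independent uniform choices violate $(*)$ in the current layer with probability at most $(\ell+1)N^2q^{-\sigma}<1$. So a suitable choice exists.

Now consider a statement $s\in\mathcal C\cup\{c\}$ with conditioning set $K$, lying in the block $\beta'$. If $\beta'$ has layer $k$, call a point *foreign* if it was created by another block of layer at least $k$. If $\beta'$ is unreachable, call all points foreign. The creator $\beta$ of a foreign point has no arc to $\beta'$. Therefore
$$|K\setminus U_\beta|\ge|L_{\beta'}\setminus U_\beta|\ge\sigma.$$
By $(*)$, a foreign point differs on $K$ from all other points of the same or an earlier layer. It also differs on $K$ from all later points, since those are foreign and $(*)$ applies to them.

Thus, given the value that a foreign point takes on $K$, all variables are constant. Such values cannot violate $s$, and all other values of $K$ involve only non-foreign points. So the full list satisfies $s$ exactly when its non-foreign part does. That part is empty if $\beta'$ is unreachable. It is $\mu+\nu_{\beta'}$ if $\beta'$ is a reachable block of antecedents. It consists of the two initial points if $\beta'=\{c\}$. Hence all of $\mathcal C$ is satisfied and $c$ is violated. □

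### 4.2 Validation Algorithm

**Definition 4.4.** For $c=I(a,b|C)$, let $\Gamma$ be the directed graph on the subsets of $S\setminus a$ with a *down arc* $Xj\to X$ for all $X$ and $j\notin X$, and an *up arc* $X\to Xj$ for each $I(a,j|X)\in\mathcal C$.

The validation algorithm accepts if $Cb$ is reachable from $C$ in $\Gamma$. It does not need to construct $\Gamma$. Starting from the list $(C)$, it repeatedly appends a new set $Kj$ for which $I(a,j|K)\in\mathcal C$ and $K$ is contained in a listed set. The reachable sets are exactly the subsets of listed sets, so the running time is polynomial.

**Proposition 4.5.** *If $Cb$ is reachable from $C$, then the linear program has an integer solution, and $\mathcal C\models c$.*

*Proof.* Let $\mathbf e_X$ be the indicator vector of $[X,S\setminus a]$. Then $\mathbf v_{I(a,j|X)}=\mathbf e_X-\mathbf e_{Xj}$. Telescoping along a simple path from $C$ to $Cb$ gives
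$$\mathbf v_c=\sum_{\text{up arcs}}\mathbf v_s-\sum_{\text{down arcs}}\mathbf v_s,$$
where an arc between $X$ and $Xj$ stands for $s=I(a,j|X)$. The up arcs are distinct antecedents. Hence $\mathbf v_{\mathcal C}-\mathbf v_c$ is the sum of the vectors of the down arcs and of the unused antecedents. All these vectors are non-negative, so each is supported in $\mathcal L(\mathcal C)$. □

## 5 Effectiveness on Random Instances

We will now prove parts 2, 3 and 4 of Theorem 2.4.

### 5.1 Falsification

**Lemma 5.1.** *Let $1\le\sigma\le n/4$ and $T\ge1$ be integers. Put*
$$\lambda=(n/\sigma)^{8\sigma},\qquad\theta=p\,n^2\lambda\,4^{\sigma T},$$
*and suppose that $\theta\le1/2$. For every fixed $c$, with probability at least $1-2^n\theta^T-3\lambda\theta$, all blocks have at most $T$ statements and the algorithm falsifies the instance.*

*Proof.* We first show that a block of $t$ statements formed by the algorithm has width at most $2\sigma t-2(\sigma-1)$. This holds for $t=1$. Suppose that a cycle $\beta_1\to\dots\to\beta_g\to\beta_1$ is merged, and write $L_k,U_k$ for the sets of $\beta_k$.

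Consider a variable that contributes to the new width but to none of the old widths. It lies in some $L_k$ and outside some $U_k$, and for every index one of these two cases holds. It therefore lies in $L_{k+1}\setminus U_k$ for some $k$, with indices taken cyclically. There are at most $g(\sigma-1)$ such variables. Since $g\ge2$, the new width is at most
$$2\sigma t-2g(\sigma-1)+g(\sigma-1)\le2\sigma t-2(\sigma-1).$$

Define a *ring* of size $t$ as a directed cycle of pairwise disjoint blocks $\beta_1,\dots,\beta_g\subseteq\mathcal B(S)$ with sizes $t_k\le T$ summing to $t$ and with widths at most $2\sigma t_k$. Its *outline* is the sequence of triples $(t_k,L_k,U_k)$.

We count the outlines with given $t$ and $L_1$. The sets $U_k\setminus L_k$ have total size at most $2\sigma t$. By the definition of an arc, the sets $L_{k+1}\setminus L_k$ have total size at most $3\sigma t$. The sets $L_k\setminus L_{k+1}$ have the same total size, because the sequence is cyclic.

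So the sets $U_k\setminus L_k$ and $L_k\triangle L_{k+1}$, of which there are at most $2t$, have total size at most $8\sigma t$. Together with the $t_k$, they determine the outline. The number of outlines is thus at most
$$2^{t-1}\binom{2tn}{\le 8\sigma t}\le2^{t-1}\lambda^t.$$
Given the outline, each statement can be chosen in at most $\frac12n^24^{\sigma T}$ ways. Summing over $L_1$, the expected number of rings of size $t$ inside $\mathcal C$ is at most $2^n\theta^t$.

The first merge that creates a block with more than $T$ statements merges a ring of size greater than $T$. Such a merge occurs with probability at most $2^n\sum_{t>T}\theta^t\le2^n\theta^T$.

Suppose that it does not occur and that the algorithm does not falsify. Then either $c\in\mathcal C$, or there is a ring with $\beta_1=\{c\}$ whose other statements lie in $\mathcal C$. The first event has probability $p\le\lambda\theta$. In the second, both $L_1$ and one statement are prescribed. The same count bounds its probability by $\sum_{t\ge2}\lambda\theta^{t-1}\le2\lambda\theta$. □

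*Proof of the falsification claim in part 3.* Take $\sigma=1$ and $T=\lceil\sqrt{n/2}\,\rceil$. For large $n$ we have $p\le2^{-3\sqrt n}$, and so
$$\theta\le4n^{10}2^{(\sqrt2-3)\sqrt n}\le2^{-1.5\sqrt n}.$$
Then $2^n\theta^T\le2^{-0.06n}$ and $\lambda\theta=n^8\theta\to0$. Lemma 5.1 applies, and Proposition 4.3 gives soundness. □

To obtain domains of constant size, we take $\sigma$ linear in $n$ and also bound the number of layers.

*Proof of part 2.* Let $\varepsilon=1-\alpha$, so that $p\le2^{-\varepsilon n}$ for large $n$. Put $T=\lceil3/\varepsilon\rceil$, and choose an integer $r$ with $2\log(r+1)<\varepsilon r/2$. Let $\sigma=\lceil\delta n\rceil$ and $D=5\sigma T$. Choose the constant $\delta>0$ so small that, for large $n$,
$$rD\le n,\qquad n^2\lambda4^{\sigma T}\le2^{\varepsilon n/3},\qquad n^2\tbinom n{\le D}\le2^{\varepsilon n/2}.$$
Then $\theta\le2^{-2\varepsilon n/3}$, which gives $2^n\theta^T\le2^{-n}$ and $\lambda\theta\le2^{-\varepsilon n/3}$. By Lemma 5.1, whp the algorithm falsifies and all blocks have at most $T$ statements.

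Suppose that, in addition, a path with $r$ arcs starts at $\{c\}$. Pick one statement from each of its blocks. We obtain $r$ distinct antecedents with conditioning sets $K_1,\dots,K_r$. With $K_0=C$, the width bound gives
$$|K_k\setminus K_{k-1}|\le2\sigma T+\sigma+2\sigma T\le D.$$

To specify such a sequence, first choose the sets $K_k\setminus K_{k-1}$. Each of their elements, and each element of $K_0$, starts a run of consecutive sets containing that element. There are at most $n+rD\le2n$ runs, and each has at most $r+1$ possible last indices. The probability that $\mathcal C$ contains such a sequence is therefore at most
$$(r+1)^{2n}\left(p\,n^2\tbinom n{\le D}\right)^r\le2^{(2\log(r+1)-\varepsilon r/2)n}=o(1).$$

Whp Proposition 4.3 thus applies with the constants $T$ and $r$. For large $n$ we have $\ell+2\le2^n$, so $q=\lceil2^{3(4^T+1)^r/\delta}\rceil$ satisfies $q^\sigma\ge N^3$. □

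### 5.2 Validation

Let $\ell\ge1000\cdot2^n$, so that $p\ge8000/n^2$. Additional arcs preserve reachability. We may therefore assume that the up arcs of $\Gamma$ are present independently with probability $\pi=4000/n^2$. Put $S'=S\setminus a$.

We will use the Kruskal–Katona theorem in the form of Lovász [18, Problem 13.31]. If a family of $u$-element sets has $\binom xu$ members, with $x\ge u$ real, then its members have at least $\binom x{u-1}$ different subsets of size $u-1$.

**Lemma 5.2.** *Whp the following holds for all $L\subseteq X\subseteq S'$ with $|X\setminus L|\ge n/5$ and $|S'\setminus X|\ge n/5$, and all $j\in S'\setminus X$: some set of size $|X|+1$ that contains $Lj$ is reachable from $X$.*

*Proof.* Fix $L$, $X$ and $j$, and let $n$ be large. Until the last step we use only sets in $[L,S'\setminus j]$. Deleting six elements of $X\setminus L$ gives at least $n^5$ reachable sets of size $|X|-6$. For $k=|X|-6,\dots,|X|-1$, we will pass from $n^5$ reachable sets of size $k$ to $n^5$ reachable sets of size $k+1$. In doing so, we examine only arcs between these two sizes.

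We proceed in rounds $t=0,1,\dots$. Round $t$ begins with a batch of $M=2^tn^5$ reachable $k$-sets whose up arcs have not been examined. Each has at least $n/5$ potential up arcs. A $(k+1)$-set that is the head of $d\le n$ of these arcs is hit with probability $1-(1-\pi)^d\ge\pi d/2$, independently of the other $(k+1)$-sets. The expected number of sets hit is thus at least $400M/n$. By Chernoff's bound, at least $200M/n$ are hit, except with probability at most $e^{-n^3}$.

If at least $n^5$ sets are hit, we stop. Otherwise, remove $L$ from the sets that were hit. They now have size $u\ge n/6$, and their number is $\binom xu<n^5$ for some real $x\ge u$. This forces $x<u+6$, so
$$\binom x{u-1}=\binom xu\frac u{x-u+1}\ge\frac{200M}n\cdot\frac n{42}>4M.$$
Down arcs therefore lead to more than $4M$ reachable $k$-sets. Fewer than $2M$ have been examined so far, which leaves a new batch of size $2M$. The process stops at the latest when $M\ge n^6$, that is, after $O(\log n)$ rounds.

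We end with $n^5$ reachable sets of size $|X|$. Their arcs in direction $j$ are unexamined, and one of them is present except with probability $(1-\pi)^{n^5}\le e^{-n^3}$. The total failure probability is $O(e^{-n^3}\log n)$. A union bound over the at most $n3^n$ triples $(L,X,j)$ completes the proof. □

*Proof of the validation claim in part 3.* Whp $0.49n\le|C|\le0.51n$. Applying Lemma 5.2 repeatedly with $L=\emptyset$, we reach from $C$ a set $X$ of size $\lfloor3n/4\rfloor$.

If some $j\in Cb$ is missing from $X$, apply the lemma with $L=X\cap Cb$ and then delete an element outside $Cb$. This gives a reachable set of the same size that contains more of $Cb$. Eventually we reach a superset of $Cb$, and hence $Cb$ itself. Proposition 4.5 gives soundness. □

### 5.3 The Semi-Lattice Test and the Linear Program

*Proof of part 4.* Whp $|C|$ is within $n^{2/3}$ of $n/2$. If $\ell\le2^{(1/2-\varepsilon)n}$, the expected number of antecedents whose conditioning set lies in $C$ is at most $pn^22^{|C|}=o(1)$. When there is none, $C\in\mathcal L(c)\setminus\mathcal L(\mathcal C)$ and the test falsifies. In this case, the uniform measure on two binary vectors that agree exactly on $C$ is a counter-model.

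If $\ell\ge2^{(1/2+\varepsilon)n}$, then $p2^{|C|}\to\infty$. So whp $\mathcal C$ contains some $I(a,b|K)$ with $K\subseteq C$. Its semi-lattice contains $\mathcal L(c)$, and the test does not falsify.

The claim about the linear program follows from Section 5.2 and Proposition 4.5. □

This completes the proof of Theorem 2.4. A sound validation method cannot accept an invalid instance, so we obtain the following consequences.

**Corollary 5.3.** *Let $\ell=\lceil2^{\alpha n}\rceil$.*

1. *If $1/2<\alpha<1$, then whp the semi-lattice test and the linear program both leave the instance undecided, while the algorithm of Section 4.1 with $\sigma=1$ falsifies it.*
2. *If $0.92\le\alpha<1$, then whp the instance is valid for binary variables, but is accepted by no validation method that is sound for arbitrary finite domains.*

The limit at $\alpha=1/2$ is shared by every small stock of counter-models chosen in advance. By Lemma 3.3, a fixed measure that violates a typical $c$ satisfies $\mathcal C$ with probability at most $\exp(-2^{(\alpha-1/2-o(1))n})$. For $\alpha>1/2$, a fixed family of $2^{2^{o(n)}}$ measures therefore whp contains no counter-model.

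## 6 Conclusion

We showed that the CI implication problem, although undecidable, can be decided in polynomial time for almost all random instances whenever $\ell$ lies outside the interval from $2^{n-3\sqrt n}$ to $1000\cdot2^n$. We also showed that, over an exponentially wide range of $\ell$, restricting the variables to two values reverses the answer to almost every instance. The results are asymptotic and the constants are large, so they do not conflict with the experiments on small numbers of variables.

Three questions remain open. Let $\alpha_q$ be the supremum of the $\alpha\le1$ for which a random instance with $\lceil2^{\alpha n}\rceil$ antecedents whp has a counter-model with domain size $q$. We proved that
$$\tfrac12\le\alpha_2\le0.92\qquad\text{and}\qquad\lim_{q\to\infty}\alpha_q=1.$$
We do not know whether $\alpha_2=1/2$, whether $\alpha_q<1$ for every $q\ge3$, or where inside the remaining interval the transition for arbitrary finite domains lies.

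## References

[1] M. Niepert. Logical inference algorithms and matrix representations for probabilistic conditional independence. *Proceedings of UAI*, 2009. arXiv:1205.2621.

[2] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023.

[3] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[4] M. Makowski. On the complexity of the conditional independence implication problem with bounded cardinalities. *Proceedings of MFCS*, 2024. arXiv:2408.02550.

[5] R. R. Bouckaert and M. Studený. Racing algorithms for conditional independence inference. *Int. J. Approx. Reasoning*, 45(2):386–401, 2007.

[6] M. Niepert, M. Gyssens, B. Sayrafi, and D. Van Gucht. On the conditional independence implication problem: A lattice-theoretic approach. *Artificial Intelligence*, 202:29–51, 2013.

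[7] R. Bouckaert, R. Hemmecke, S. Lindner, and M. Studený. Efficient algorithms for conditional independence inference. *Journal of Machine Learning Research*, 11:3453–3479, 2010.

[8] P. Šimeček. Conditional-independence structures of four binary variables. arXiv:2612.43101.

[9] M. Drton and T. S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70(2):287–309, 2008.

[10] P. Nelson. Almost all matroids are nonrepresentable. *Bulletin of the London Mathematical Society*, 50(2):245–248, 2018.

[11] R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. Data exchange: Semantics and query answering. *Theoretical Computer Science*, 336(1):89–124, 2005.

[12] J. Balogh and B. Bollobás. Bootstrap percolation on the hypercube. *Probability Theory and Related Fields*, 134:624–648, 2006.

[13] Y. Sagiv and S. F. Walecka. Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. *Journal of the ACM*, 29(1):103–117, 1982.

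[14] M. Studený. Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference on Information Theory*, vol. B, pages 377–396, 1992.

[15] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24(3):239–277, 1983.

[16] L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 14:717–735, 2001.

[17] L. H. Harper. Optimal assignments of numbers to vertices. *Journal of the SIAM*, 12(1):131–135, 1964.

[18] L. Lovász. *Combinatorial Problems and Exercises.* North-Holland, 1979.
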